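\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\Pf}{\operatorname{Pf}}
\newcommand{\Tdet}{\operatorname{Tdet}}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{\Large\bf Vicious Random Walkers with Elliptic Weights and a Free Boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $N$ lock step vicious walkers which start from adjacent sites and may end anywhere after $M$ steps. The paths carry the elliptic weights of Borodin, Gorin and Rains, together with an explicit factor on every second vacant site of the last line. This factor equals one on a three parameter subfamily. For generic parameters we show that the correlation functions at arbitrary positions and times are quaternion determinants whose elements are explicit sums of elliptic biorthogonal functions. One formula covers both parities of $N$, and other starting configurations add a correction of finite rank. Limiting cases involve the $q$-Racah, $q$-Hahn and Hahn polynomials. The last of them extends the final time formula of Nagao and Forrester for uniformly weighted walkers to all times.
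\end{abstract}

\section{Introduction}

Fisher's vicious walkers \cite{Fi} are random walkers on a line which are forbidden to meet. They give a common description of plane partitions, rhombus tilings and discrete random matrix ensembles. If the walkers start and end at adjacent sites, their paths describe a tiling of a hexagon and the correlation functions are determinants. These are known explicitly at all times and at the main levels of the hypergeometric hierarchy. Johansson \cite{Jo} treated uniform weights with Hahn polynomials, Borodin, Gorin and Rains \cite{BGR} reached the $q$-Racah polynomials, and Betea \cite{Be} treated the elliptic weights introduced in \cite{BGR,Sc}.

Less is known when the end points are free. For uniform weights, Nagao and Forrester \cite{NF} expressed the correlation functions at the final time as quaternion determinants built from symmetric Hahn polynomials, with separate formulas for even and odd $N$. A Pfaffian structure at several times follows from general theory \cite{St,BR}, but the kernel then contains the inverse of a large matrix, and the problem is to evaluate it. This has been done in the diffusion limit \cite{NKT}, and for Schur processes with free boundaries \cite{BR,BBNV}, where the number of walkers is infinite. For the finite uniform model, Ciucu and Krattenthaler \cite{CK} computed the correlation of a triangular gap with the free boundary. Explicit kernels at a single time are also known for discrete orthogonal and symplectic ensembles on linear and exponential lattices \cite{BS,FL,LSYF}. To our knowledge, no explicit space-time kernel has been given for the model of \cite{NF}, or for its $q$-Racah and elliptic deformations.

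To define the model, let $\vartheta(z)$ be the odd Jacobi theta function with zeros at $\mathbb Z+\tau\mathbb Z$, and put
\[
[x]=\frac{\vartheta(\eta x)}{\eta\,\vartheta'(0)},\qquad [x]_k=[x][x+1]\cdots[x+k-1].
\tag{1.1}
\]
Several arguments, or a sign $\pm$, denote a product. For example $[x,y]_k=[x]_k[y]_k$ and $[x\pm y]=[x+y][x-y]$. Let $N,M\ge1$ and $L=M+N-1$. The sites available at time $t=0,1,\dots,M$ are
\[
X_t=\{a_t,a_t+1,\dots,a_t+L_t\},\qquad a_t=\xi+\frac{M-t}2,\qquad L_t=N+t-1.
\tag{1.2}
\]
Initially all $N$ sites of $X_0$ are occupied. At each step every walker moves by $\pm\frac12$, subject to $x_1(t)<\dots<x_N(t)$. Let $y_1<\dots<y_M$ be the sites of $X_M$ which are vacant at the end. We give the configuration the weight
\[
W=\prod_{t=1}^M\prod_j V_t(x_j(t))\prod_{i\ \rm odd}\mu(y_i),
\tag{1.3}
\]
where, with two more parameters $\alpha,\beta$ and $\kappa=(\alpha+\beta)/2$,
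\[
V_t(x)=\frac{[x\pm\kappa_t][x\pm(\kappa_t+1)]}{[2x]},\qquad \kappa_t=\kappa+\frac32(M-t),
\tag{1.4}
\]
\[
\mu(\xi+k)=\frac{[1+\alpha,\,-L,\,2\xi,\,2\xi+L+1+\beta,\,\xi-\kappa,\,\xi+1-\kappa]_k}
{[1,\,-L-\beta,\,2\xi-\alpha,\,2\xi+L+1,\,\xi+\kappa,\,\xi+1+\kappa]_k}.
\tag{1.5}
\]
Throughout we assume that
\[
\beta=0\quad\text{if $M$ is even}.
\tag{1.6}
\]

A weight $V_t$ on occupied sites is equivalent to a weight $1/V_t$ on vacant ones. The latter is the general four parameter rhombus weight of \cite{BGR,Be}, the parameters being $\eta,\tau,\xi,\kappa$. When $\alpha=\beta=0$ we have $\mu=1$, and the further limit $\eta\to0$, $\xi\to\infty$ gives the model of \cite{NF}. The weights are positive if, for instance, $\tau$ is imaginary, $\alpha,\beta>-1$, $\xi$ is large and then $\eta>0$ is taken small. For distinct points $z_i=(t_i,x_i)$ with $x_i\in X_{t_i}$, the correlation functions are
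\[
\rho(z_1,\dots,z_k)=\frac1Z\sum_{z_1,\dots,z_k\ \rm occupied}W,\qquad Z=\sum W.
\tag{1.7}
\]

Our aim is to evaluate (1.7), under (1.6) and for otherwise generic parameters, as a quaternion determinant with explicit elements. The result is Theorem 1. It extends the formula of \cite{NF} from one time to all times and from uniform to elliptic weights, and it does not distinguish the parity of $N$. Theorem 2 removes the assumption of adjacent starting points. The special functions are collected in \S2 and the theorems are proved in \S3. In \S4 we pass to the polynomial limits, and show that the identity behind the proof holds for no orthogonal polynomials outside the $q$-Racah family and its limits.

\section{Elliptic Biorthogonal Functions}

Take generic parameters with
\[
a+b+c+d+u+v=1,
\tag{2.1}
\]
and put $\sigma=-u-v$. The biorthogonal functions of Spiridonov and Zhedanov \cite{SZ} are
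\[
R_n(x)=\sum_{k=0}^n r_{nk}f_k(x),\qquad f_k(x)=\frac{[a\pm x]_k}{[1-u\pm x]_k},
\tag{2.2}
\]
\[
r_{nk}=\frac{[a-u+2k]}{[a-u]}\,
\frac{[a-u,\,n+\sigma,\,-n,\,1-u-b,\,1-u-c,\,1-u-d]_k}
{[1,\,1-n+a+v,\,n+1+a-u,\,a+b,\,a+c,\,a+d]_k}.
\tag{2.3}
\]
We write $\widetilde R_n$ for $R_n$ with $u$ and $v$ interchanged. Suppose that $a+b=-K$ for an integer $K\ge0$, and define on $X=\{a,a+1,\dots,a+K\}$ the weight
\[
\begin{aligned}
w(a+k)&=\frac1H\frac{[2a+2k]}{[2a]}\prod_{\theta=a,b,c,d,u,v}\frac{[a+\theta]_k}{[1+a-\theta]_k},\\
H&=\frac{[2a+1,\,1-c-d,\,1-c-u,\,1-d-u]_K}{[1+a-c,\,1+a-d,\,1+a-u,\,1-a-c-d-u]_K}.
\end{aligned}
\tag{2.4}
\]
Its total mass is one by the Frenkel--Turaev sum. For $0\le m,n\le K$ we have
\[
\sum_{x\in X}w(x)R_m(x)\widetilde R_n(x)=h_n\delta_{mn},
\tag{2.5}
\]
\[
h_n=\frac{[\sigma]}{[\sigma+2n]}\,
\frac{[1,\,b+c,\,b+d,\,c+d,\,1+a-u,\,1+a-v]_n}{[\sigma,\,a+b,\,a+c,\,a+d,\,-a-u,\,-a-v]_n}.
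\tag{2.6}
\]
This is Theorem 3.3 of \cite{vBR} in additive notation. The parameters $t_0,t_1,t_2,t_3,u_0,u_1$ there are $q^a,q^b,q^c,q^d,q^u,e^{2\pi i\tau}q^v$, with $q=e^{2\pi i\eta}$. Since $X$ has $K+1$ points, (2.5) implies
\[
\sum_{n=0}^K\frac{w(x)\widetilde R_n(x)}{h_n}R_n(x')=\delta_{xx'}\qquad(x,x'\in X).
\tag{2.7}
\]

One step of the walkers will be described by a difference operator of Rains \cite{Ra}, whose relation to tilings appears in \cite{BGR,Be}. With $g=-a-b-u$, let
\[
\begin{aligned}
Tf(x)&=p(x)f(x+\tfrac12)+p(-x)f(x-\tfrac12),\\
p(x)&=\frac{[x+a][x+b][x+u][x+g]}{[a+b][a+u][a+g][2x]}.
\end{aligned}
\tag{2.8}
\]
Let a prime mean that $a,b,u$ are increased and $c,d,v$ decreased by $\frac12$. Then
\[
TR'_n=R_n.
\tag{2.9}
\]
To see this, note that
\[
f'_k(x+\tfrac12)=f_k(x)\frac{[x+a+k][x+u-k]}{[x+a][x+u]}.
\]
The addition formula of Weierstrass states that for $\theta_1+\theta_2+\theta_3+\theta_4=0$,
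\[
\frac{\prod_i[\theta_i+x]-\prod_i[\theta_i-x]}{[2x]}=[\theta_1+\theta_2][\theta_1+\theta_3][\theta_1+\theta_4].
\]
Applying it to $(a+k,b,u-k,g)$ we get
\[
Tf'_k=\frac{[a+b+k][k-u-b]}{[a+b][-u-b]}f_k.
\]
By (2.3) the factor on the right is $r_{nk}/r'_{nk}$, which proves (2.9).

To time $t$ we attach, with $s=M-t$, the parameters
\[
\begin{aligned}
a_t&=\xi+\tfrac s2,& b_t&=-\xi-L+\tfrac s2,& u_t&=L+\kappa+1+\tfrac s2,\\
c_t&=\xi-\alpha-\tfrac s2,& d_t&=-\xi-L-\beta-\tfrac s2,& v_t&=L+\kappa-\tfrac s2.
\end{aligned}
\tag{2.10}
\]
They satisfy (2.1), $a_t+b_t=-L_t$, $g_t=-\kappa_t-1$ and $\sigma=-2L-2\kappa-1$. An index $t$ will mark quantities formed with them. Since $p_t(-x)$ vanishes at the left end of $X_t$ and $p_t(x)$ at the right end, $T_t$ maps functions on $X_{t-1}$ to functions on $X_t$. By (2.9) it takes $R_n^{t-1}$ to $R_n^t$. For $z=(t,x)$ with $0\le t\le M$ and $x\in X_t$ we set
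\[
\phi_n(z)=R_n^t(x),\qquad \psi_n(z)=\frac{w^t(x)\widetilde R_n^t(x)}{h_n^t}\qquad(0\le n\le L_t),
\tag{2.11}
\]
and $\phi_n(z)=\psi_n(z)=0$ for $n>L_t$.

\section{Correlation Functions}

We shall write the sum over end points as the exponential of a two-form. This form couples only neighbouring sites. The essential point is that, when expanded in the functions $R_n$, it also couples only neighbouring degrees. No matrix then has to be inverted.

\subsection{Quaternion Determinants and Wick's Formula}

Let $S,D,I$ be functions of two variables, $D$ and $I$ being antisymmetric. We use the quaternion determinant only through its Pfaffian expression \cite{Dy}, which we write as
\[
\begin{gathered}
\Tdet\begin{bmatrix}S(z_i,z_j)&I(z_i,z_j)\\ D(z_i,z_j)&S(z_j,z_i)\end{bmatrix}_{i,j=1}^k
=\Pf[\mathcal K(z_i,z_j)]_{i,j=1}^k,\\
\mathcal K(z,z')=\begin{bmatrix}I(z,z')&S(z,z')\\-S(z',z)&-D(z,z')\end{bmatrix}.
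\end{gathered}
\tag{3.1}
\]

Such Pfaffians arise from a fermionic boundary state, as in \cite{BBNV}. We need the following finite version. Let $E$ be a vector space with basis $e_0,\dots,e_K$, where $K+1-N\ge0$ is even. On the exterior algebra of $E$, let $\varepsilon_n$ be left multiplication by $e_n$ and $\iota_n$ the corresponding contraction. Given non-zero numbers $\gamma_0,\dots,\gamma_{K-1}$, put
\[
\Theta=\sum_{n=0}^{K-1}\gamma_n\,e_n\wedge e_{n+1},\qquad \Omega=e_0\wedge\dots\wedge e_{N-1},
\tag{3.2}
\]
and let $\mathcal B(\omega)$ be the coefficient of $e_0\wedge\dots\wedge e_K$ in $\exp(\Theta)\wedge\omega$. On an ordered product of basis vectors, $\mathcal B$ obeys a simple \emph{pairing rule}. If the missing indices can be divided into pairs $\{n,n+1\}$, its value is the product of the corresponding $\gamma_n$. Otherwise its value is zero. In particular $\mathcal B(\Omega)=\gamma_N\gamma_{N+2}\cdots\gamma_{K-1}\ne0$, and we may define
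\[
\langle O\rangle=\mathcal B(O\Omega)/\mathcal B(\Omega).
\]

If $\chi_1,\dots,\chi_{2k}$ are linear combinations of the $\varepsilon_n$ and $\iota_n$, then
\[
\langle\chi_1\cdots\chi_{2k}\rangle=\Pf[\langle\chi_i\chi_j\rangle]_{i<j}.
\tag{3.3}
\]
Indeed, $\iota_n(\exp(\Theta)\wedge\omega)$ has no component of top degree. Hence $\mathcal B\chi=0$ for all $\chi$ in the span $U$ of the $K+1$ operators
\[
\iota_n+\gamma_n\varepsilon_{n+1}-\gamma_{n-1}\varepsilon_{n-1}\qquad(\gamma_{-1}=\gamma_K=0).
\]
Likewise $\chi\Omega=0$ on the span $U'$ of the $K+1$ operators $\varepsilon_n$ $(n<N)$ and $\iota_n$ $(n\ge N)$. For a non-zero $\chi\in U\cap U'$ we could choose $\chi'$ with $\chi\chi'+\chi'\chi=1$, which would give $\mathcal B(\Omega)=0$. So $U$ and $U'$ are complementary. Now replace $\chi_1$ by its component in $U'$ and anticommute it to the right. Its anticommutator with $\chi_j$ equals $\langle\chi_1\chi_j\rangle$, so we obtain the expansion of the Pfaffian along its first row. Thus (3.3) follows by induction.

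Define
\[
\lambda_0=1,\qquad \lambda_{n+1}=\frac1{\gamma_n\lambda_n},
\tag{3.4}
\]
so that $\lambda_{n+2}/\lambda_n=\gamma_n/\gamma_{n+1}$. The pairing rule gives, for indices not exceeding $K$,
\[
\begin{aligned}
\langle\iota_{n+1}\iota_n\rangle&=\gamma_n&&(n\le N-2),\\
\langle\varepsilon_n\iota_n\rangle&=1&&(n\le N-1),\\
\langle\varepsilon_m\iota_{N-1}\rangle&=\frac{\gamma_{N-1}\gamma_{N+1}\cdots\gamma_{m-2}}{\gamma_N\gamma_{N+2}\cdots\gamma_{m-1}}=\frac{\lambda_m}{\lambda_{N-1}}&&(m=N+1,N+3,\dots),\\
\langle\varepsilon_m\varepsilon_n\rangle&=\frac{\gamma_{m+1}\gamma_{m+3}\cdots\gamma_{n-2}}{\gamma_m\gamma_{m+2}\cdots\gamma_{n-1}}=\lambda_m\lambda_n&&(N\le m<n),
\end{aligned}
\tag{3.5}
\]
where in the last line $m-N$ is even and $n-m$ is odd. All other averages $\langle\varepsilon_m\iota_n\rangle$ vanish, because the missing indices cannot be paired. The same is true of all other $\langle\iota_n\iota_m\rangle$ and $\langle\varepsilon_m\varepsilon_n\rangle$ with $m<n$.

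\subsection{A Skew Symmetric Difference Operator}

Return to the setting of (2.4) and suppose that $u=v$. The $R_n$ are then orthogonal for the symmetric form $(f,\tilde f)=\sum_Xwf\tilde f$. Let $\one_x$ be the indicator function of the site $x$, and put
\[
P(x)=\frac{[x+a][x+b][x+c][x+d][x+u]}{[x+1-u][2x]},\qquad \nu(x)=\frac{P(x)}{w(x+1)},
\tag{3.6}
\]
\[
A_n=\frac{[n+\sigma][n-a-u][n+a+b][n+a+c][n+a+d]}{[2n+\sigma][n+1+a-u]}.
\tag{3.7}
\]
We shall prove that, in the exterior square of the space of functions on $X$,
\[
\sum_{x,\,x+1\in X}\nu(x)\,\one_x\wedge\one_{x+1}=\sum_{n=0}^{K-1}\frac{A_n}{h_n}\,R_n\wedge R_{n+1}.
\tag{3.8}
\]
The proof uses a skew symmetric operator which raises the degree by one. This device is familiar from \cite{AFNV,NF,FL}, and for the Askey--Wilson polynomials the operator is Koornwinder's \cite{Ko}. The identity (3.8) is also closely related to the quadratic vanishing identities of Rains \cite{Ra2}.

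Define $Jf(x)=P(x)f(x+1)+P(-x)f(x-1)$. From (2.4) we find
\[
w(x)P(x)=-w(x+1)P(-x-1).
\tag{3.9}
\]
Together with $P(-a)=P(-b)=0$, this gives
\[
(\tilde f,Jf)=\sum_{x,\,x+1\in X}w(x)P(x)\big(\tilde f(x)f(x+1)-\tilde f(x+1)f(x)\big).
\tag{3.10}
\]
Hence $J$ is skew symmetric.

Let $\mathcal F_n$ be the space of even elliptic functions, with periods $1/\eta$ and $\tau/\eta$, whose only singularities are at most simple poles at $\pm(u-1),\dots,\pm(u-n)$. Its dimension is $n+1$, and both $f_0,\dots,f_n$ and $R_0,\dots,R_n$ are bases. The function $P$ is elliptic by (2.1). For $f\in\mathcal F_n$, the pole of $f(x+1)$ at $x=-u$ is cancelled by a zero of $P$. The poles due to $[2x]$ cancel in $Jf$, since an even elliptic function cannot have a simple pole at a half period. Therefore $J\mathcal F_n\subset\mathcal F_{n+1}$.

The coefficient of $f_{n+1}$ in $Jf_n$ is fixed by the pole at $x=u-n-1$, to which only the first term of $J$ contributes. We have
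\[
\frac{P(x)f_n(x+1)}{f_{n+1}(x)}=-\frac{[x+b][x+c][x+d][a-x-1][n-u-x][n+1-u-x]}{[2x][a-x+n-1][a-x+n]}.
\]
At $x=u-n-1$ this takes the value $-\ell_n$, where
\[
\ell_n=\frac{[a-u+n][2n+1+\sigma]}{[a-u+2n][a-u+2n+1]}\prod_{\theta=b,c,d}[n+1-u-\theta].
\]
On the other hand (2.3) yields
\[
r_{nn}=\frac{[1+a-u,\,n+\sigma]_n}{[n+a-u,\,-a-u]_n}\prod_{\theta=b,c,d}\frac{[1-u-\theta]_n}{[a+\theta]_n},
\qquad \frac{r_{n+1,n+1}}{r_{nn}}=\frac{\ell_n}{A_n}.
\]
It follows that $JR_n+A_nR_{n+1}\in\mathcal F_n$.

Finally insert $\one_x=\sum_nw(x)R_n(x)h_n^{-1}R_n$, which is (2.7), into the left side of (3.8). By (3.10), the coefficient of $R_m\wedge R_n$ for $m<n$ is
\[
\frac{(R_m,JR_n)}{h_mh_n}=-\frac{(JR_m,R_n)}{h_mh_n}=\frac{A_m}{h_m}\,\delta_{n,m+1}.
\]
This proves (3.8).

\subsection{The Case of Adjacent Starting Points}

For $0\le n<L$ put
\[
\gamma_n=\frac{[n+\sigma][n-L-\beta][n+2\xi-\alpha][n-\xi-L-\kappa-1]_2}{[2n+\sigma][n-L-2\kappa]\;h_n^M},
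\tag{3.11}
\]
where $\sigma=-2L-2\kappa-1$, and define $\lambda_0,\dots,\lambda_L$ by (3.4).

\medskip\noindent
{\bf Theorem 1.} {\it Assume (1.6), and let the parameters be otherwise generic. For all $N,M\ge1$ and all distinct points $z_1,\dots,z_k$ with times in $\{0,\dots,M\}$,
\[
\rho(z_1,\dots,z_k)=\Tdet\begin{bmatrix}S(z_i,z_j)&I(z_i,z_j)\\ D(z_i,z_j)&S(z_j,z_i)\end{bmatrix}_{i,j=1}^k,
\tag{3.12}
\]
where, for $z=(t,x)$ and $z'=(t',x')$,
\[
\begin{aligned}
S(z,z')={}&\sum_{n=0}^{N-1}\psi_n(z)\phi_n(z')-1_{t<t'}\sum_{n=0}^{L}\psi_n(z)\phi_n(z')\\
&+\phi_{N-1}(z')\sum_{\substack{N<m\le L\\ m-N\ \rm odd}}\frac{\lambda_m}{\lambda_{N-1}}\psi_m(z),\\
D(z,z')={}&\sum_{n=0}^{N-2}\gamma_n\big(\phi_n(z)\phi_{n+1}(z')-\phi_{n+1}(z)\phi_n(z')\big),\\
I(z,z')={}&\sum_{\substack{N\le m<n\le L\\ m-N\ {\rm even},\ n-m\ \rm odd}}\lambda_m\lambda_n\big(\psi_m(z)\psi_n(z')-\psi_n(z)\psi_m(z')\big).
\end{aligned}
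\tag{3.13}
\]}

The first line of $S$ has the form of the determinantal kernels for the hexagon \cite{Jo,BGR,Be}, and the second line has rank one. Multiplying all $\gamma_n$ by a common factor rescales $D$ and $I$ inversely and does not affect (3.12).

The proof has three steps. Below, ``const'' denotes a non-zero factor independent of $n$ and of the configuration.

\medskip\noindent
{\it Step 1: an auxiliary time.}
At $t=M+1$ the parameters (2.10) satisfy $u=v$. Let $K=L+1$ if $M$ is odd and $K=L$ if $M$ is even, so that $K+1-N$ is even. Put
\[
X_{M+1}=\{a_{M+1},a_{M+1}+1,\dots,a_{M+1}+K\}.
\]
For odd $M$ we have $a_{M+1}+b_{M+1}=-K$. For even $M$, (1.6) gives $a_{M+1}+d_{M+1}=-K$. The quantities $R_n$, $h_n$, $A_n$, $P$ and $Hw$ are symmetric in $b$ and $d$. Hence (3.8) holds on $X_{M+1}$ in both cases, with $b$ and $d$ interchanged in $H$ when $M$ is even. From now on $P$, $\nu$ and $A_n$ refer to time $M+1$, and the values of $T_{M+1}$ are restricted to $X_{M+1}$.

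In terms of the parameters at time $M$, (2.6) and (3.7) give, for $n<L$,
\[
\begin{gathered}
\frac{h_n^{M+1}}{h_n^M}={\rm const}\,\frac{[n+c+d][n+a+b-1]}{[n+a-v][n-a-u]},\\
A_n=\frac{[n+\sigma][n+1-a-u][n+a+b-1][n+a+c][n+a+d]}{[2n+\sigma][n+1+a-u]}.
\end{gathered}
\]
Since $v_M=u_M-1$, we get $\gamma_n={\rm const}\cdot A_n/h_n^{M+1}$. If $K=L+1$, we define $\gamma_L$ by the same relation.

We apply \S3.1 with $E$ the space of functions on $X_{M+1}$ and $e_n=R_n^{M+1}$. By (3.8), $\mathcal B$ obeys the pairing rule in the basis of sites as well. For $x_1<\dots<x_N$,
\[
\mathcal B(\one_{x_1}\wedge\dots\wedge\one_{x_N})={\rm const}\prod_{\text{vacant pairs }\{x,x+1\}}\nu(x)
\tag{3.14}
\]
if the vacant sites can be divided into adjacent pairs, and the value is zero otherwise.

Let $m_j$ be the number of vacant sites to the left of the $j$-th walker. A left step preserves $m_j$, a right step increases it by one, and non-intersection means $m_1\le m_2\le\cdots$. The vacancies of $X_{M+1}$ can be paired exactly when every $m_j$ is even. Rounding up to even numbers preserves the inequalities, and by the choice of $K$ it keeps the walkers inside $X_{M+1}$. Thus every configuration of $M$ steps has exactly one continuation to time $M+1$ on which $\mathcal B$ is non-zero.

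\medskip\noindent
{\it Step 2: identification of the weight.}
Continue a configuration in this way. Give a step which arrives at $(t,x)$ the factor $p_t(x)$ if it goes left and $p_t(-x)$ if it goes right. These are the matrix elements of $T_t$. Let $\widehat W$ be the product of all these factors and of the $\nu(x)$ in (3.14). We claim that
\[
\widehat W={\rm const}\cdot W.
\tag{3.15}
\]

Consider moves which shift a single $x_j(t)$, $1\le t\le M$, by one unit. They connect all configurations. Indeed, take the leftmost walker which makes a right step, and lower its position at the end of its last right step. Repeating this leads to the configuration with left steps only. It therefore suffices to compare the changes of $W$ and $\widehat W$ when $x_j(t)$ is raised from $x$ to $x+1$. Write $a,b,\dots$ for the parameters at time $t$.

The factor of the incoming step is multiplied by
\[
\frac{p_t(-x-1)}{p_t(x)}=-\frac{[2x]}{[2x+2]}\prod_{\theta=a,b,u,g}\frac{[x+1-\theta]}{[x+\theta]}.
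\tag{3.16}
\]
If $x_j(t+1)=x+\frac12$ both before and after the move, the factor of the outgoing step is multiplied by
\[
\frac{p_{t+1}(x+\frac12)}{p_{t+1}(-x-\frac12)}=-\frac{[x+g+2]}{[x-g-1]}\prod_{\theta=a,b,u}\frac{[x+\theta]}{[x+1-\theta]}.
\tag{3.17}
\]
As $g=-\kappa_t-1$, the product of (3.16) and (3.17) is $V_t(x+1)/V_t(x)$. This settles the case $t<M$.

For $t=M$, the move also takes the vacancy $y_i$ with $i=m_j+1$ from $x+1$ to $x$, where $m_j$ is counted at time $M$ before the move. If $i$ is even, then $x_j(M+1)=x+\frac12$ before and after the move and no factor $\mu$ changes. The same calculation applies.

If $i$ is odd, $x_j(M+1)$ changes from $x-\frac12$ to $x+\frac32$, and the vacant pair $\{x+\frac12,x+\frac32\}$ becomes $\{x-\frac12,x+\frac12\}$. Then $\widehat W$ is multiplied by $V_M(x+1)/V_M(x)$ and by the two further factors
\[
\begin{aligned}
&\frac{p_{M+1}(-x-\frac12)\,p_{M+1}(-x-\frac32)}{p_{M+1}(x-\frac12)\,p_{M+1}(x+\frac12)}\\
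&\qquad=\frac{[2x-1]}{[2x+3]}\frac{[x-g-1]_2}{[x+g+1]_2}\prod_{\theta=a,b,u}\frac{[x+1-\theta]_2}{[x-1+\theta]_2}
\end{aligned}
\]
and, by (3.9),
\[
\begin{aligned}
\frac{\nu(x-\frac12)}{\nu(x+\frac12)}&=-\frac{P(x-\frac12)}{P(-x-\frac32)}\\
&=\frac{[2x+3]}{[2x-1]}\prod_{\theta=c,d,u}\frac{[x+\theta]}{[x+1-\theta]}\prod_{\theta=a,b,u}\frac{[x-1+\theta]}{[x+2-\theta]}.
\end{aligned}
\]
Their product is
\[
\frac{[x+1-a][x+1-b][x+c][x+d][x-g-1]_2}{[x+a][x+b][x+1-c][x+1-d][x+g+1]_2}=\frac{\mu(x)}{\mu(x+1)},
\]
by (1.5) and (2.10). This agrees with the change of $W$, and (3.15) is proved.

\medskip\noindent
{\it Step 3: application of Wick's formula.}
The map $T_{M+1}\cdots T_{t+1}$ takes $R_n^t$ to $e_n$. We use it to identify the functions on $X_t$ with the span $E_t$ of $e_0,\dots,e_{L_t}$. Each $T_t$ then becomes an inclusion. For $z=(t,x)$, (2.7) shows that $\one_x$ becomes $\sum_n\psi_n(z)e_n$, while evaluation at $x$ takes $e_n$ to $\phi_n(z)$. Put
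\[
\Psi(z)=\sum_n\psi_n(z)\varepsilon_n,\qquad \Phi(z)=\sum_n\phi_n(z)\iota_n.
\]
On the exterior algebra of $E_t$, the operator $\Psi(z)\Phi(z)$ is the projection onto the configurations which contain $x$.

The initial configuration is a multiple of $\Omega$, because $E_0$ has dimension $N$. Two walkers cannot change their order without meeting, so the $N$-th exterior power of $T_t$ sums over the non-intersecting steps with no signs. By (3.14) and (3.15) we therefore have $Z={\rm const}\cdot\mathcal B(\Omega)\ne0$ and, for $t_1\ge\dots\ge t_k$,
\[
\rho(z_1,\dots,z_k)=\langle\Psi(z_1)\Phi(z_1)\cdots\Psi(z_k)\Phi(z_k)\rangle.
\tag{3.18}
\]
From (3.5) we read off
\[
\langle\Psi(z)\Psi(z')\rangle=I(z,z'),\qquad\langle\Phi(z)\Phi(z')\rangle=-D(z,z'),
\]
and $\langle\Psi(z_i)\Phi(z_j)\rangle=S(z_i,z_j)$ for $i\le j$. For $i<j$ we also have
\[
\langle\Phi(z_i)\Psi(z_j)\rangle=\sum_n\psi_n(z_j)\phi_n(z_i)-\langle\Psi(z_j)\Phi(z_i)\rangle=-S(z_j,z_i).
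\]
Here, if $t_j<t_i$, the sum over $n$ is the second term of $S$. If $t_j=t_i$, it vanishes by (2.7), since the points are distinct. Now (3.3) and (3.1) turn (3.18) into (3.12). Both sides of (3.12) are symmetric in the $z_i$, so the ordering of the times can be dropped. This proves Theorem 1.

\medskip
The theorem remains true at $\alpha=\beta=0$, where $\mu=1$, for generic $\eta,\tau,\xi$. In that case, for $t\le M$, every bracket in (2.3), (2.4), (2.6) and (3.11) either contains $\xi$ or has a non-zero integer argument. Moreover $Z$ is not identically zero, as the weights can be positive. Both sides of (3.12) are therefore continuous there.

\subsection{The Case of General Starting Points}

Now leave a set $Y\subset X_0$ of even cardinality $r<N$ empty at time $0$. Any finite set of starting points with integer spacings has the form $X_0\setminus Y$, since one empty site may be added at an end. We keep the weight (1.3), now with $N-r$ walkers and $M+r$ final vacancies, and write $Z_Y$ and $\rho_Y$ for the quantities (1.7). Let $\zeta_1,\dots,\zeta_r$ be the points $(0,y)$ with $y\in Y$, and define the $r\times r$ and $2\times r$ matrices
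\[
G=\big[-D(\zeta_l,\zeta_m)\big]_{l,m=1}^r,\qquad
C(z)=\begin{bmatrix}S(z,\zeta_1)&\cdots&S(z,\zeta_r)\\-D(z,\zeta_1)&\cdots&-D(z,\zeta_r)\end{bmatrix}.
\]

\medskip\noindent
{\bf Theorem 2.} {\it Under the assumptions of Theorem 1, $G$ is invertible and
\[
\rho_Y(z_1,\dots,z_k)=\Pf\big[\mathcal K(z_i,z_j)+C(z_i)G^{-1}C(z_j)^{\mathsf T}\big]_{i,j=1}^k,
\tag{3.19}
\]
where $\mathcal K$ is given by (3.1) and (3.13).}

\medskip
Steps 1 and 2 above apply without change, because the number of vacancies in $X_{M+1}$ is still even. The initial configuration is now a multiple of $\Phi(\zeta_1)\cdots\Phi(\zeta_r)\Omega$. By (3.3) we get $\Pf G={\rm const}\cdot Z_Y$. This is generically non-zero, since the weights are positive for suitable parameters. Inserting the same $r$ operators on the right in (3.18) gives
\[
\rho_Y(z_1,\dots,z_k)\,\Pf G=\Pf\begin{bmatrix}[\mathcal K(z_i,z_j)]_{i,j}&[C(z_i)]_i\\ [-C(z_j)^{\mathsf T}]_j&G\end{bmatrix}.
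\]
Taking the Schur complement of $G$ proves (3.19).

For later use we check that $G$ stays invertible in degenerate cases. Normalize $\gamma_0=1$. Consider a specialization or limit in which the ratios of weights become finite and positive, the $\phi_n$ and $\psi_n$ stay finite, and the $\gamma_n$ and the ratios (3.17) with $t=0$ stay finite and non-zero. Moving one starting point by one unit multiplies the constant in (3.15) by such a ratio. Hence the ratio of any two Pfaffians $\Pf G$ of the same order $r$ has a finite non-zero limit. The $\phi_n$ remain a basis on $X_0$ by (2.7), so the matrix $D$ on $X_0$ has rank at least $N-1$. One of its principal Pfaffians of order $r$ is therefore non-zero, and so all of them are. Thus (3.19) persists in the limit.

\section{Polynomial Limits}

The ratios of weights, the $\gamma_n/\gamma_0$, the ratios (3.17) and the terms of $\phi_n$ and $\psi_n$ are quotients of products of brackets. In each bracket $\xi$ has coefficient $0$, $\pm1$ or $\pm2$. Inspection shows that the brackets with coefficient $\pm1$ occur equally often in the numerator and the denominator, and so do those with coefficient $\pm2$. This allows the following limits to be taken term by term.

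\subsection{The $q$-Racah and $q$-Hahn Cases}

Replace $\xi$ by $\xi+\tau/(2\eta)$ and let $\tau\to i\infty$. Then $[x]$ becomes proportional to $q^{x/2}-q^{-x/2}$. Up to factors independent of $x$, we have $[x+\tau/\eta]=q^{-x}[x]$ and $[x+\tau/(2\eta)]\sim q^{-x/2}$. The powers of $q$ cancel by (2.1). The effect is that every bracket in which $\xi$ has coefficient $\pm1$ is replaced by that coefficient. Theorem 1 then holds, for generic values of the remaining parameters, with
\[
V_t(x)=\frac1{q^x-q^{-x}},\qquad
R_n(x)=\widetilde R_n(x)=\sum_{k=0}^n\frac{[-n,\,n+\sigma,\,a+x,\,a-x]_k}{[1,\,a+b,\,a+c,\,a+d]_k}.
\tag{4.1}
\]
These are the $q$-Racah polynomials in $q^x+q^{-x}$. Taking further $\alpha=\beta=0$, $0<q<1$ and $\xi\to\infty$, we obtain $q$-Hahn polynomials and the weight $\prod_{t,j}q^{x_j(t)}$. This is the Bender--Knuth weight on symmetric plane partitions in a box.

The proof also solves an ensemble on a single line. In the setting of \S3.2, let $K+1-N$ be even and choose $\varpi$ with $\varpi(x)\varpi(x+1)=1/\nu(x)$. Give the points $x_1<\dots<x_N$ of $X$, restricted by $x_j-a\equiv j-1\pmod2$, the weight
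\[
\det[R_{i-1}(x_j)]_{i,j=1}^N\prod_{j=1}^N\varpi(x_j).
\tag{4.2}
\]
The product is proportional to (3.14). Hence Step 3 shows that the correlation functions are given by (3.12) and (3.13) at equal times, with $\phi_n=R_n$, $\psi_n=wR_n/h_n$, $\gamma_n=A_n/h_n$ and $K$ in place of $L$. In the limit (4.1) the determinant is a Vandermonde product. Then (4.2) is the analogue, on a $q$-quadratic lattice, of the discrete orthogonal ensembles of \cite{BS,LSYF}.

\subsection{The Hahn Case}

Let $\eta\to0$, so that $[x]=x$, and then let $\xi\to\infty$. The weights $V_t$ become constant, and $\mu(\xi+k)$ becomes proportional to $\binom{k+\alpha}k\binom{L-k+\beta}{L-k}$. For $\alpha=\beta=0$ all configurations are equally likely. Label the sites of $X_t$ by $k=x-a_t$. Then (2.11) and (3.11), normalized by $\gamma_0=1$, reduce to
\[
\begin{gathered}
\phi_n(t,k)=\sum_{j=0}^n\frac{(-n)_j(n-2L-1)_j(-k)_j}{j!\,(-L)_j(-L_t)_j},\qquad \gamma_n=\binom{2L}n,\\
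\psi_n(t,k)=\left\{\binom{2L}n-\binom{2L}{n-1}\right\}
\frac{\binom{L_t}n}{\binom{2L-L_t}n}\,
\frac{\binom Lk\binom L{L_t-k}}{\binom{2L}{L_t}}\,\phi_n(t,k),
\end{gathered}
\tag{4.3}
\]
where $(x)_j$ is the rising factorial. With these values, Theorem 1 gives all space-time correlation functions of the model of \cite{NF}, and Theorem 2 gives them for arbitrary starting points. At $t=M$ the $\phi_n$ are, up to normalization and a shift, the symmetric Hahn polynomials used there.

As an example take $N=M=2$, and let $z,z'$ be the sites $k=0,1$ at the final time. We find
\[
S(z,z)=\tfrac25,\quad S(z',z')=\tfrac35,\quad S(z,z')=\tfrac16,\quad S(z',z)=\tfrac9{10},
\]
together with $D(z,z')=-\frac23$ and $I(z,z')=-\frac3{200}$. Thus $\rho(z,z')=\frac6{25}-\frac3{20}+\frac1{100}=\frac1{10}$. Indeed exactly one of the ten configurations ends at these two sites.

\subsection{Absence of Further Polynomial Cases}

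Finally we show that (3.8) has no other polynomial instances. Let $Q_0,\dots,Q_K$ be orthogonal polynomials for a positive weight $w$ on distinct real nodes $y_0,\dots,y_K$. Suppose that
\[
\sum_k\nu_k\,\one_{y_k}\wedge\one_{y_{k+1}}=\sum_n\gamma_n\,Q_n\wedge Q_{n+1}
\]
for some numbers $\gamma_n$ and non-zero numbers $\nu_k$. Define $J$ by (3.10), with $\nu_kw(y_k)w(y_{k+1})$ in place of $w(x)P(x)$. Reversing the last calculation of \S3.2 shows that $J$ raises degrees by at most one.

Let $B$ be the tridiagonal matrix with $B_{kl}=J_{kl}/(y_l-y_k)$ for $k\ne l$ and with zero row sums. It is self-adjoint for $w$, and its commutator with multiplication by $y$ is $J$. (This reverses a construction in \cite{Ko}.) Hence
\[
B(y^n)=\sum_{j=0}^{n-1}y^jJ(y^{n-1-j})
\]
has degree at most $n$, and so each $Q_n$ is an eigenvector of $B$. The $Q_n$ thus satisfy a second order difference equation with non-zero off-diagonal coefficients. By Leonard's theorem \cite{Le,Te}, finite orthogonal polynomials with this property are $q$-Racah polynomials or special or limiting cases of them.

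Our proof uses (1.6) to make the number of vacancies on the auxiliary line even, and it does not cover even $M$ with $\beta\ne0$. That case, and the asymptotic analysis of (3.13) for elliptic weights, are not treated here.

\end{document}
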